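# The optimal consistency of online TSP and uncapacitated dial-a-ride at every robustness r ≥ 3

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the closed online traveling salesman problem (OLTSP) and the closed online dial-a-ride problem with unlimited capacity (OLDARP), when the number of requests is unknown. How well can a deterministic algorithm do with a correct prediction, if it must remain $r$-competitive with a wrong one?

We answer this question exactly for every $r\ge3$, with no restriction on running time. For both problems, and in every geodesic metric space with more than one point, the optimal consistency is
$$c(r)=1+\frac{\sqrt{r^2+4}-r}{2}.$$
Equivalently, in this range consistency $1+\alpha$ costs robustness exactly $1/\alpha-\alpha$. The best previous guarantee was $2+2/\alpha$. Our algorithm uses a prediction of the request sequence, while the lower bound holds for predictions of any kind, offline or online.

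For $2\le r\le 5/2$ we obtain consistency $1+1/(2r-3)$, which we do not claim to be optimal. In particular, there is a $3/2$-consistent and $5/2$-robust algorithm, and consistency below 2 is attainable at every robustness above 2.

## 1 Introduction

A vehicle that expects a distant request gains time by leaving before the request appears. If the forecast is wrong, the same move keeps it away from work that it could already have finished. Learning-augmented algorithms measure these two effects by *consistency*, the ratio achieved with a correct prediction, and *robustness*, the ratio guaranteed with any prediction [9]. The exact trade-off between them is known for some basic problems, such as ski rental and online bidding [1, 10].

Without predictions, the optimal deterministic ratio for the OLTSP and the OLDARP in general metric spaces is 2 [2, 3]. The SmartStart algorithm of Ascheuer et al. [2] attains it by waiting at the origin before each schedule. Liang, Li, Liao and Stein [8] asked how much predictions can improve this waiting strategy. Their polynomial-time algorithm SSOP uses one predicted bit per schedule. Its stated bounds trade a consistency above 2 against a robustness of at least 2.6514. They also gave a lower bound of 2 for schedule-based algorithms with online predictions. This leaves open how far predictions can go when neither the algorithm nor the prediction is restricted.

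The closest earlier work is that of Bernardini et al. [5]. They predict the whole request sequence, run an online algorithm for a while, and then switch to the predicted route. They obtain consistency $1+\alpha$ with robustness $2+2/\alpha$, and show that robustness $\Omega(1/\alpha)$ is necessary. Their bound gives consistency below 2 only at robustness above 4. They also give guarantees in terms of the prediction error, which we do not pursue.

Different trade-offs are possible when the true number of requests is known [4, 6, 7]. In that model a predicted request cannot simply fail to appear, and Hu et al. [7] achieve consistency 1 with robustness 3.

**Our contribution.** We determine the trade-off for all $r\ge3$. Throughout, algorithms are deterministic, their running time is unrestricted, and the OLDARP has unlimited capacity.

**Theorem 1.** *Let $r\ge3$, and fix a geodesic metric space with more than one point. For the OLTSP and the OLDARP in this space, there is an $r$-robust and $c(r)$-consistent algorithm that uses a predicted request sequence. No $r$-robust algorithm has smaller consistency, whatever predictions it uses.*

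Thus the answer does not depend on the geometry: a line segment is as hard as any metric space. Below robustness 3 our bounds do not match, but we prove the following.

**Theorem 2.** *Let $2\le r\le5/2$. For the OLTSP and the OLDARP in any geodesic metric space, there is an $r$-robust and $\left(1+\frac1{2r-3}\right)$-consistent algorithm that uses a predicted request sequence.*

| Robustness $r$ | Previous consistency [2, 5] | Our upper bound | Our lower bound |
|---|---|---|---|
| $5/2$ | 2 | 1.5 | 1.3507… |
| $3$ | 2 | 1.3027… | 1.3027… |
| $4$ | 2 | 1.2360… | 1.2360… |
| $6$ | 1.5 | 1.1622… | 1.1622… |

*Table 1: Consistency as a function of robustness.*

**Technical Overview.** For $r\ge3$ an unexpected request is harmless, because the server can go home and start again. The dangerous error is that the input stops early. We therefore need a near-optimal trajectory for the predicted input from which every prefix of that input can still be finished in time.

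Scale the predicted optimum to 1, so that the server may fall $\alpha$ behind the optimal route. Prefixes with a small optimum can be finished recursively within this delay. Prefixes with a large optimum are finished early enough by the route itself. The difficulty is a prefix of intermediate size, some of whose requests the route postpones until after a long excursion.

We give two ways to handle such a prefix. In the first, the server uses its delay to serve the prefix, except for a part lying along an almost shortest path to the origin. In the second, it enters the excursion *backwards*, so that turning around puts it on the remainder of the optimal route. The main inequality shows that whenever the first way fails, the second leaves enough time for the recursion.

## 2 Preliminary

The server starts at the origin $o$ of a geodesic metric space $(X,d)$ and moves with speed at most 1. We write $|p|=d(o,p)$.

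A request has a release time, a source and a destination. It gives rise to two *events*: a pickup at the source, allowed from the release time on, and a delivery at the destination, allowed once the pickup is done. In the OLTSP the two locations coincide. An instance $\sigma$ is a finite set of requests, each revealed at its release time.

A *trajectory* is a 1-Lipschitz map $T$ from time to $X$ with $T(0)=o$. It performs each event at the first opportunity. It *completes* $\sigma$ at the first time at which it is at $o$ and has performed all events of $\sigma$. This time is its cost, as in the end-signal convention of [5]. A *route of duration $L$* for $\sigma$ is a trajectory on $[0,L]$ that performs all events of $\sigma$ and ends at $o$. The least such duration is $\mathrm{OPT}(\sigma)$.

**Consistency and robustness.** Our algorithms receive a predicted instance $\hat\sigma$ at time 0. An algorithm is *$r$-robust* if its cost is at most $r\cdot\mathrm{OPT}(\sigma)$ for all $\sigma$ and $\hat\sigma$. It is *$c$-consistent* if its cost is at most $c\cdot\mathrm{OPT}(\sigma)$ whenever $\sigma=\hat\sigma$.

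In the lower bound, a predictor may send arbitrary messages at arbitrary times. Robustness must then hold for every predictor. Consistency only requires that, for each instance, some predictor achieves the ratio.

**Prefixes.** Let $\sigma_t$ be the set of requests released strictly before $t$, and let $x(t)=\mathrm{OPT}(\sigma_t)$. The function $x$ is nondecreasing. We use three elementary facts.

- **(F1)** If a request of $\sigma$ released at $t$ has an event at $p$, then $t+|p|\le\mathrm{OPT}(\sigma)$. If each of $p,p'$ is an event location or the origin, then $|p|+d(p,p')+|p'|\le\mathrm{OPT}(\sigma)$.
- **(F2)** For every trajectory, $|T(s)|\le s$, and both $s+|T(s)|$ and $s-|T(s)|$ are nondecreasing.
- **(F3)** Once all of $\sigma$ is released, a closed tour of length at most $\mathrm{OPT}(\sigma)$ serves it. The requests released at or after $t$, if there are any, are served by a closed tour of length at most $2(\mathrm{OPT}(\sigma)-t)$.

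For the last claim, walk to the position of an optimal route at time $t$ and follow that route. This position is within distance $\mathrm{OPT}(\sigma)-t$ of $o$.

**Joining a route.** A trajectory $T$ *joins* a route $O$ *at $t$ with delay $\ell$* if $T(t+\ell)=O(t)$ and, by then, $T$ has performed every event of $\sigma_t$ that $O$ performs by time $t$. Suppose that $T$ then follows $O$. For each $s\ge t$, it performs by time $s+\ell$ every event of $\sigma$ that $O$ performs by time $s$. Since the capacity is unlimited, performing additional events never hurts.

## 3 Lower Bound for Algorithms with Arbitrary Predictions

The instance is a geometric sequence, as is customary in online bidding [1].

**Theorem 3.** *In a geodesic metric space with more than one point, every $r$-robust algorithm for the OLTSP, and hence for the OLDARP, has consistency at least $c(r)$.*

*Proof.* Let $\alpha=c(r)-1$, so that $r=1/\alpha-\alpha$. Put $g=r+1+\alpha=(1+\alpha)/\alpha$.

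Fix $N$. After scaling, choose points $p_0,\dots,p_N$ on one geodesic from $o$, with $|p_i|=d_i:=g^i/2$. Request $i$ appears at $p_i$ at time $d_i$. The instance consisting of requests $0,\dots,i$ has optimum $g^i$.

Run the algorithm on the full instance with any predictor. Suppose that at time $d_i$ the server is at distance $d_i-\ell_i$ from $o$. Then $\ell_i\ge0$, and the server cannot complete requests $0,\dots,i$ before time $g^i+\ell_i$. There are two cases at time $d_{i+1}$.

- **Case 1: requests $0,\dots,i$ have been completed.** The server was at $o$ at time $g^i+\ell_i$ or later, so $\ell_{i+1}\ge g^i+\ell_i$.
- **Case 2: they have not.** Consider the input that stops after request $i$, with the same messages from the predictor. The server moves identically until time $d_{i+1}$ and must still return to $o$. Robustness gives $2d_{i+1}-\ell_{i+1}\le rg^i$. Hence $\ell_{i+1}\ge(g-r)g^i=\alpha g^{i+1}$.

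Since $1+\alpha=\alpha g$, induction gives $\ell_i\ge\alpha(g^i-1)$ for all $i$. The ratio on the full instance is therefore at least $1+\alpha-\alpha g^{-N}$. Let $N\to\infty$. ∎

## 4 Algorithm

Fix $r\ge3$, and write $c=c(r)=1+\alpha$.

**Definition 4.** A trajectory $T$ is *safe at $s$* for $\sigma$ if its restriction to $[0,s]$ has an extension that completes $\sigma_s$ by time $r\,x(s)$. The completion may already have occurred before $s$. It is *safe up to $t$* if it is safe at every release time $s\le t$.

**Theorem 5.** *Every instance $\sigma$ has a trajectory that is safe at all its release times and completes $\sigma$ by time $c\cdot\mathrm{OPT}(\sigma)$.*

We prove this in Section 5. The online algorithm is as follows.

> **Algorithm 1.** Compute the trajectory $T$ of Theorem 5 for $\hat\sigma$. The server is always in one of three states.
>
> 1. **Trusting.** As long as the input agrees with $\hat\sigma$, follow $T$. Let $t$ be the time of the first disagreement.
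> 2. **Finishing.** If no request arrives at $t$, then $t$ is a release time of $\hat\sigma$. Follow the extension that witnesses safety at $t$.
> 3. **Restarting.** Whenever a request arrives at time $t$ or later, return to $o$ and follow a shortest closed tour serving all released requests.

*Proof of Theorem 1.* The lower bound is Theorem 3. For the upper bound, let $\sigma$ be the actual input.

If $\sigma=\hat\sigma$, the cost is at most $c\cdot\mathrm{OPT}(\sigma)$, and $c<r$. If $\sigma=\hat\sigma_t$, safety bounds the cost by $r\cdot\mathrm{OPT}(\sigma)$. Otherwise the last release time $t'$ of $\sigma$ satisfies $t'\ge t$. By (F1)–(F3), the last restart ends by time $2t'+\mathrm{OPT}(\sigma)\le3\,\mathrm{OPT}(\sigma)$. ∎

The trajectory $T$ and its extensions depend only on the prediction, so they can be prepared before time 0. For the OLTSP with $r\ge7/2$, the same proof allows Christofides' $3/2$-approximation in the restarting state.

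## 5 Analysis

We have $r=c(1-\alpha)/\alpha$, and $r\ge3$ is equivalent to $\alpha^2+3\alpha\le1$. In particular,
$$\alpha<\tfrac13,\qquad c<r-1,\qquad 2c<r,\qquad c(1+2\alpha)<r.$$
Define two thresholds
$$x_0=\frac\alpha c=\frac{1-\alpha}r,\qquad x_1=\frac cr=\frac\alpha{1-\alpha}<\frac12 .$$

Theorem 5 is the case $\tau=\infty$ of part (A) below.

**Lemma 6.** *Let $\tau$ be a release time of $\sigma$.*

**(A)** *Some trajectory completes $\sigma_\tau$ by time $c\,x(\tau)$ and is safe up to $\tau$, however it moves after this completion. This also holds for $\tau=\infty$.*

**(B)** *For every route $O$ for $\sigma_\tau$ of duration $L\ge\tau$, some trajectory is safe up to $\tau$ and joins $O$ at $\tau$ with delay $\alpha L$.*

We use induction over the release times.

Part (A) is trivial at the first release time. Otherwise let $\tau'$ be the last release time before $\tau$. Apply (B) at $\tau'$ to an optimal route for $\sigma_\tau$, and follow that route after joining it. This completes $\sigma_\tau$ by time $c\,x(\tau)$, which also gives safety at $\tau$. The completion occurs no earlier than $\tau'$, so later movement does not affect safety.

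It remains to prove (B) at $\tau$. We may use (A) at release times up to $\tau$, and (B) at release times before $\tau$. The case $L=0$ is trivial, so scale the duration of $O$ to 1.

### 5.1 The critical prefix

Call a trajectory *punctual* if it joins $O$ with delay $\alpha$ at some time at most $\tau$, and follows $O$ afterwards. Such a trajectory completes $\sigma_\tau$ by time $c=rx_1$. Hence it is safe at every release time $s\le\tau$ with $x(s)\ge x_1$.

Let $t\le\tau$ be the last release time with $x(t)<x_1$. **It suffices to find a punctual trajectory that is safe up to $t$.**

Let $t_0\le t$ be the last release time with $x(t_0)\le x_0$. Both $t$ and $t_0$ exist, since $x$ vanishes at the first release time. Call a release time $s\in(t_0,t]$ *critical* if
$$2s-\alpha>(r-1)\,x(s).$$

**Claim 7.** *A trajectory that is at $o$ at time $\alpha$ is safe at every noncritical release time in $(t_0,t]$.*

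*Proof.* From time $s$ it can be home by time $\max\{\alpha,2s-\alpha\}$. This is at most $(r-1)x(s)$, because $\alpha=cx_0\le(r-1)x(s)$. It can then serve $\sigma_s$ in a further $x(s)$ time units. ∎

Suppose that no release time is critical. By (A), complete $\sigma_{t_0}$ by time $cx_0=\alpha$. Wait until $\alpha$ and follow $O$ from its beginning. Claim 7 finishes the proof.

Otherwise let $t_1$ be the first critical release time, and put
$$A=\sigma_{t_1},\qquad x=x(t_1),\qquad \delta=x-x_0>0,\qquad \eta=c\delta=cx-\alpha .$$
Since $x<x_1$, we have $\alpha>(1-\alpha)x$. Thus
$$rx=1-\alpha+r\delta<c,\qquad \eta<2\alpha x<\alpha. \tag{1}$$
Criticality gives $2t_1>\alpha+(r-1)x>1-x_0=1/c$. It follows that
$$t_1>x,\qquad t_1>\alpha,\qquad rt_1>1. \tag{2}$$

The next claim lets us concentrate on $A$ until time $t$.

**Claim 8.** *Suppose that the restriction of a trajectory to $[0,t]$ has an extension that is at $o$ at a time $F\ge t$, with all events of $A$ performed. If $F\le rt_1$, the trajectory is safe at all release times in $(t_1,t]$. If $F\le rx$, it is safe at all release times in $[t_1,t]$.*

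*Proof.* Let $s\in(t_1,t]$, so that $x(s)\ge t_1$. By (F3), the extension can go on to complete $\sigma_s$ by time
$$F+2(x(s)-t_1)\le rt_1+2(x(s)-t_1)\le r\,x(s).$$
The second assertion follows from the first, since $x<t_1$, and from the definition of safety at $t_1$. ∎

Let $q=O(t)$ and $e=t-|q|$. The quantity $e$ is the time saved by walking directly from $o$ to $q$. Table 2 lists the four cases. Each is used only when the preceding ones do not apply.

| Case | Condition | Movement |
|---|---|---|
| 1 | $e\ge c\,x(t)-\alpha$ | Complete $\sigma_t$, then walk to $q$ |
| 2 | $e\ge\eta$ | Complete $A$, then walk to $q$ |
| 3 | Inequality (6) | Serve part of $A$, then follow $O$ |
| 4 | Otherwise | Approach $q$ backwards along $O$ |

*Table 2: The cases in the proof of Lemma 6(B).*

### 5.2 Completing the prefix first

**Case 1: $e\ge c\,x(t)-\alpha$.** Use (A) at $t$, walk to $q$, and wait there until time $t+\alpha$. The server arrives in time because $c\,x(t)+|q|\le t+\alpha$. Following $O$ from there gives a punctual trajectory that is safe up to $t$.

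From now on, assume that $e<c\,x(t)-\alpha$. We claim that
$$\text{by time $t$, the route $O$ performs no event of }\sigma_t\setminus A. \tag{3}$$
Such an event would occur at time $t_1$ or later, within distance $x(t)-t_1$ of $o$. By (F2), this gives $e\ge2t_1-x(t)$, and so
$$(c+1)\,x(t)>2t_1+\alpha>1/c+\alpha>1 .$$
But $(c+1)x(t)<(c+1)x_1=\alpha(2+\alpha)/(1-\alpha)\le1$. This proves (3).

**Case 2: $e\ge\eta$.** Use (A) at $t_1$, walk to $q$, and wait. The server arrives by time $cx+|q|\le t+\alpha$. By (3), it joins $O$ at $t$ with delay $\alpha$. It is safe up to $t_1$.

If it completes $A$ at or after time $t$, apply Claim 8 with $F\le cx\le rt_1$. Otherwise, at time $t$ it is on the geodesic from $o$ to $q$. Then Claim 8 applies with $F\le t+|q|\le1<rt_1$.

### 5.3 Serving part of the prefix first

From now on, $e<\eta$. Let $u$ be the last time in $[0,t]$ at which $O$ performs an event of $A$, or $u=0$ if there is none. Let $v$ be the first such time after $t$, or $v=1$ if there is none. Put
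$$z=O(u),\qquad b=O(v),\qquad D=d(z,b),\qquad h=1-v .$$
By (F2),
$$0\le u-|z|\le e<\eta. \tag{4}$$

Let $Q$ be an optimal route for $A$. The function $s+|Q(s)|$ rises continuously from 0 to $x$, and $\eta<x$. So we can choose $\theta$ with $\theta+|Q(\theta)|=x-\eta$. By (F2), $x-s\le|Q(s)|+\eta$ for all $s\ge\theta$. Let $w$ be the location of the first event of $A$ that $Q$ performs after $\theta$, or $w=o$ if there is none.

For $p\in\{b,w\}$, put $\Delta(p)=|z|+d(z,p)+|p|$. Define
$$\Pi=\max\{\Delta(b),\Delta(w)\},\qquad \varphi=\min\{D+h,\ \Pi-|z|+\eta\}. \tag{5}$$
By (F1) and the triangle inequality, $\Pi\le x$, $2D\le\Pi$ and $2|b|\le\Pi$.

**Case 3:**
$$2t-\alpha-u+\varphi\le rx. \tag{6}$$

We first bring the server home by time $\alpha$, safely up to $t_0$, having performed all events of $A$ that $Q$ performs by time $\theta$.

- If $t_0>\theta$, these events belong to $\sigma_{t_0}$. Use (A) at $t_0$.
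- If $t_0\le\theta$, apply (B) at $t_0$ to $Q$. Follow $Q$ until $Q(\theta)$ and walk home. The arrival time is $\alpha x+x-\eta=\alpha$.

From time $\alpha$, follow $O$ from its beginning. This trajectory is punctual. By Claim 7 it is safe at all release times before $t_1$.

At time $t$ the server is at $O(t-\alpha)$. By moving along $O$, forwards or backwards, it can be at $z$ by time $\max\{\alpha+u,\ 2t-\alpha-u\}$. It has then performed all events of $A$ that $O$ performs by time $u$.

From $z$ there are two ways to finish $A$. Going to $b$ and following $O$ takes $D+h$. Going to $w$ and following $Q$ takes at most $d(z,w)+|w|+\eta\le\Pi-|z|+\eta$. Hence time $\varphi$ suffices.

By (1) and (4),
$$\alpha+u+\varphi<\alpha+x+2\eta=(c+1)x+\eta<(2+3\alpha)x<rx .$$
Together with (6), this lets us apply Claim 8 with $F\le rx$.

### 5.4 Approaching the route backwards

**Case 4: inequality (6) fails.** By (1), this means that
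$$2t-1>r\delta+u-\varphi. \tag{7}$$
Put
$$m=u+D,\qquad k=h-m,\qquad G=2t+\alpha-1 .$$

**Claim 9.** *The following inequalities hold:*
$$G>cx-\Pi, \tag{8}$$
$$h<\tfrac32\Pi,\qquad k+2u<\Pi,\qquad 2m+k<2\Pi, \tag{9}$$
$$G+k>\alpha(2m+k)+c(x-\Pi)+(\Pi-2D). \tag{10}$$

*Proof.* The second bound on $\varphi$ in (5) turns (7) into
$$2t-1>r\delta-\eta+u+|z|-\Pi. \tag{11}$$
Adding $\alpha=cx-\eta$ and using $r\delta>2\eta$ gives (8).

Next, $v-t\ge|q|-|b|>t-\eta-|b|$. With (11), this gives
$$h<1-2t+\eta+|b|<\Pi+|b|-u-|z| .$$
Hence $h<\frac32\Pi$. Also $k+2u=h+u-D<\Pi$, since $|b|\le|z|+D$. Adding $2D\le\Pi$ completes (9).

For (10), combine the two bounds on $\varphi$:
$$\varphi\le(1-\alpha)(D+h)+\alpha(\Pi-|z|+\eta).$$
By (7) and $\alpha=cx-\eta$,
$$
\begin{aligned}
G+k&>r\delta+cx-\eta+h-D-\varphi\\
&\ge\alpha(u+D+h)+(cx-2D-\alpha\Pi)+\bigl[r\delta-(1+\alpha)\eta-\alpha(u-|z|)\bigr].
\end{aligned}
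$$
By (4), the bracket is at least $(r-c(1+2\alpha))\delta>0$. The other terms equal the right side of (10). ∎

**An auxiliary route.** We will choose a release time $\tau'<t_1$ and numbers $n,L'$ with
$$\max\{\tau',m\}\le n\le\max\{x,m\},\qquad n+h\le L'\le2n+k .$$
Put $j=L'-n-h$ and $y_0=v-j$. Then $0\le j\le n-m\le x<v$. Define a route $R$ as follows.

1. Follow $O$ to $z$, and walk to $b$, arriving at time $m$.
2. Move backwards along $O$ to $O(y_0)$, and wait there until time $n$.
3. Follow $O$ forwards from $O(y_0)$ to its end.

The duration of $R$ is $L'$. It is a route for $\sigma_{\tau'}$, because those requests are all released by time $n$. Our choice will satisfy
$$cL'\le rx,\qquad x+L'-n\le rx,\qquad 2n-(1-\alpha)L'\le G. \tag{12}$$
When $L'=2n+k$, the last condition reads $\alpha L'\le G+k$. By (10), it then suffices to check that
$$2\alpha(n-m)\le c(x-\Pi)+(\Pi-2D). \tag{13}$$

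**Case 4-1: $\Pi\le(1-\alpha)x$.** Let $\tau'$ be the last release time of $A$, and put
$$n=\max\{x,m\},\qquad L'=\min\{2n+k,\ rx/c\}.$$
By (9) and $\alpha<1/3$,
$$n+h\le\max\left\{x+\tfrac32(1-\alpha)x,\ 2\Pi\right\}\le\frac{1-\alpha}{\alpha}\,x=\frac{rx}c .$$
Thus $L'\ge n+h$. The first two conditions of (12) hold because $L'\le rx/c$ and $n\ge x$.

Suppose that $L'=2n+k$. Since $n-m\le x-D$,
$$2\alpha(n-m)\le2\alpha(x-\Pi)+\alpha(\Pi-2D)+\alpha\Pi .$$
The case assumption says that $\alpha\Pi\le(1-\alpha)(x-\Pi)$, so (13) holds.

Otherwise $L'=rx/c<2n+k$. Then $n=x$, because $2m+k<2\Pi<rx/c$. Since $L'>2x$, inequality (8) gives
$$2n-(1-\alpha)L'<2\alpha x\le cx-\Pi<G .$$

**Case 4-2: $\Pi>(1-\alpha)x$.** Choose $p\in\{b,w\}$ with $\Delta(p)=\Pi$. The triangle inequality and (9) give
$$2|p|\ge\Pi-2u>k. \tag{14}$$
Each of $z$ and $p$ was defined by an event of $A$, or was set to $o$ by default. Since $\Pi>0$, at least one comes from an event. Let $\tau'$ be the latest release time of the corresponding requests, and put
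$$n=\max\{\tau',m\},\qquad L'=2n+k .$$

For every release time $s>\tau'$, we have
$$\Pi\le x(s),\qquad L'\le2x(s). \tag{15}$$
The first inequality is (F1). If $n=m$, the second follows from (9). If $n=\tau'>m$, then $\tau'$ is the release time belonging to $p$, since the one belonging to $z$ is at most $u$. In that case (14) and (F1) give $L'<2(\tau'+|p|)\le2x(s)$.

Taking $s=t_1$ gives $L'\le2x$, which implies the first two conditions of (12). Moreover,
$$n-m\le x-\Pi/2-D .$$
This is clear if $n=m$. Otherwise it follows from $\tau'\le x-|p|$ and (14). Multiplying by $2\alpha$ gives (13).

**The trajectory.** In both subcases, apply (B) at $\tau'$ to $R$, and follow $R$ until $R(n)$. The trajectory is safe up to $\tau'$. At time $s_0=n+\alpha L'$ it is at $O(y_0)$, and it has performed all events of $A$ that $O$ performs by time $u$.

For a time $s$ and a position $O(y)$, consider the conditions
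$$\text{(I)}\quad s+1-y\le rx,\qquad\qquad\text{(II)}\quad s+y\le2t+\alpha .$$
Since $1-y_0=L'-n$, both hold at $(s_0,y_0)$ by (12). The server now waits until
$$s_1=\max\bigl\{s_0,\ \min\{x,\ 2t+\alpha-y_0\}\bigr\}.$$
Both conditions still hold at $(s_1,y_0)$, by the middle inequality of (12) and the choice of $s_1$.

If $s_1<t$, the server moves along $O$ towards $O(t+\alpha)$, changing the parameter $y$ at unit rate. It stops on arrival, or at time $t$. This point exists, because $2t\le1+e<1+\alpha$ implies $t+\alpha<1$. Both conditions hold at time $t$:

- If the server has arrived, they follow from $1-\alpha\le rx$.
- If it is still moving forwards, (I) is preserved, and (II) follows from $y\le t+\alpha$.
- If it is still moving backwards, (II) is preserved, and (I) follows from $y\ge t+\alpha$.

The server moves forwards only if $y_0<t+\alpha$. In that case $s_1\ge x$, so all of $A$ has been released and no event of $A$ is skipped.

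Let $O(y)$ be its position at time $s=\max\{s_1,t\}$. Conditions (I) and (II), together with $rx<c$, give $|y-t|\le t+\alpha-s$. The server therefore reaches $q$ by time $t+\alpha$. By (3), it joins $O$ there, and following $O$ makes it punctual.

If it instead followed $O$ forwards from $O(y)$, it would finish $A$ by time $rx$, by (I). Claim 8 therefore gives safety at all release times in $[t_1,t]$.

It remains to check release times $s\in(\tau',t_1)$. These occur only in Case 4-2, and they satisfy $s\le x$. From time $\max\{s,s_0\}$, the server can finish $\sigma_s$ by following $O$ forwards. We bound the completion time using (15).

- If $s\le s_0$, it is at most $cL'\le2c\,x(s)\le r\,x(s)$.
- If $s_0<s\le s_1$, it is at most
$$s+L'-n\le x+\tfrac12(L'+k)\le\tfrac32\Pi+x(s)+\tfrac12\Pi\le3x(s).$$
Here we used $x<\Pi/(1-\alpha)<\frac32\Pi$ and $k<\Pi$.
- If $s>s_1$, then $s_1<x$. Hence $s_1=2t+\alpha-y_0$, and the server is moving backwards with $y=2t+\alpha-s$. By (8), the completion time is at most
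$$2s-G<(1-\alpha)x+\Pi<2\Pi\le2x(s).$$

The trajectory is thus safe up to $t$. This proves Lemma 6 and Theorem 5. ∎

## 6 Robustness below 3

We now prove Theorem 2. Fix $2\le r\le5/2$. In this section, let $\alpha=1/(2r-3)\in[\frac12,1]$ and $c=1+\alpha$. Then
$$c=2\alpha(r-1),\qquad c\le\frac r{r-1}\le2 .$$
Unexpected requests now matter, so we need a stronger notion of safety.

**Definition 10.** A trajectory is *strongly safe at $s$* if its restriction to $[0,s]$ has an extension that is at $o$ at a time $H\ge s$ and satisfies one of the following.

- **(S1)** $H\le(r-1)x(s)$.
- **(S2)** For some $t\le s$, we have $H\le2t$ and all events of $\sigma_t$ are performed by time $H$. If $\sigma_t=\sigma_s$, the extension also completes $\sigma_s$ by time $r\,x(s)$.

The algorithm follows a trajectory that is strongly safe for the prediction at all times. At the first disagreement it follows the extension until time $H$. It then runs SmartStart [2] with parameter 2: whenever the server is free at the origin at a time $s$, and a shortest closed tour for the pending events has length at most $s$, it performs that tour. Requests served on the spot count as tours of length zero.

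**Lemma 11.** *This algorithm is $r$-robust on every input that differs from the prediction.*

*Proof.* Write $\mathrm{OPT}$ for the optimum of the actual input. Suppose first that no tour is performed. Under (S1), the cost is at most $H\le(r-1)\mathrm{OPT}$. Under (S2), either the input is $\sigma_t$ and the last clause applies, or $\mathrm{OPT}\ge t$ and $H\le2\,\mathrm{OPT}$.

Otherwise consider the last tour, following the argument of [2]. If it starts by time $\mathrm{OPT}$, it ends by $2\,\mathrm{OPT}$. After time $\mathrm{OPT}$ the server never waits while events are pending. So a later tour starts either at $H$ or at the end of the preceding tour.

If it directly follows a tour started at time $s'$, it ends by $2s'+2(\mathrm{OPT}-s')=2\,\mathrm{OPT}$, by (F3). If it starts at $H$, it ends by $H+\mathrm{OPT}\le r\cdot\mathrm{OPT}$ under (S1), and by $2t+2(\mathrm{OPT}-t)=2\,\mathrm{OPT}$ under (S2). ∎

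**Lemma 12.** *Every instance $\sigma$ has a trajectory that is strongly safe at all times and completes $\sigma$ by time $c\cdot\mathrm{OPT}(\sigma)$.*

*Proof.* If $\sigma_s$ has been completed by time $\min\{s,c\,x(s)\}$, then walking home witnesses (S2) with $t=s$. We refer to this as the completed case.

Use induction on the number of release times. Instances with optimum 0 are trivial. Otherwise scale an optimal route $O$ to duration 1. Let $t$ be the last release time with
$$(r-1)x(t)\le\min\bigl\{1,\ \max\{t,2t-\alpha\}\bigr\}. \tag{16}$$
The first release time qualifies. Put $g=(r-1)x(t)$. Then $c\,x(t)=2\alpha g$, and
$$2t\ge\min\{2g,\ g+\alpha\}\ge2\alpha g .$$

By induction, complete $\sigma_t$ at a time $E\le2\alpha g$. Wait until $\max\{E,\alpha\}$, walk to $O(t)$, and follow $O$ with delay $\alpha$.

We check that the server reaches $O(t)$ by time $t+\alpha$. If $g\le\frac12$, it leaves $o$ at time $\alpha$, and $|O(t)|\le t$. If $\frac12<g\le1$, then
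$$2\alpha g+1-\alpha\le\min\{2g,\ g+\alpha\}\le2t .$$
The first inequality follows from $(1-\alpha)(2g-1)\ge0$ and $(2\alpha-1)(1-g)\ge0$. Since $|O(t)|\le1-t$, the server again arrives in time. Thus it completes $\sigma$ by time $c$.

Strong safety at times $s\le t$ follows from induction or from the completed case. For $t<s\le E$, condition (S2) holds with $H=E\le2t$, since $\sigma_t\ne\sigma_s$.

Now let $s>\max\{t,E\}$, with $s$ at most the completion time. The server can be home by time $\max\{s,2s-\alpha\}$. If this is at most $(r-1)x(s)$, then (S1) holds.

Otherwise $(r-1)x(s)\ge1$. Indeed, either $x(s)=1$, or the first release time at or after $s$ violates (16). Hence $\max\{s,2s-\alpha\}>1$, which gives $2s>c$. Also $c\le r/(r-1)\le r\,x(s)$. Continuing along the trajectory therefore witnesses (S2), with $s$ in the role of $t$. All later times fall under the completed case. ∎

Lemmas 11 and 12 prove Theorem 2.

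## 7 Conclusion

For every robustness $r\ge3$, we have determined the best deterministic consistency for the closed OLTSP and the closed OLDARP with unlimited capacity. It is the same in all nontrivial geodesic metric spaces, and no kind of prediction improves on a predicted request sequence.

The exact trade-off for $2\le r<3$ remains open. In particular, we do not know whether a 2-robust algorithm can have consistency below 2 in general metric spaces. Our construction also relies on unlimited capacity and on optimal offline routes. It therefore leaves open the trade-offs for finite capacity and for the polynomial-time setting of [8].
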